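\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Mc}{\mathcal M}
\newcommand{\bi}{\underline\beta}
\newcommand{\bs}{\bar\beta}
\newcommand{\li}{\underline\lambda}
\newcommand{\ls}{\bar\lambda}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\pen}{pen}

\title{A short proof of adaptive density estimation\\ with Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maugis-Rabusseau and Michel (2011) showed that a penalized maximum likelihood
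estimator over finite Gaussian mixtures is minimax adaptive, up to a logarithmic
factor, on classes of densities with a locally $\beta$-H\"older logarithm. We give a
short and self-contained proof, with the same rate and the same uniformity. The
mixture that controls the bias is given by one formula: its means form a regular
grid, and its weights are combinations of a few values of the density, capped by
twice its local minimum. This mixture also needs fewer components and fewer
assumptions than the original one.
\end{abstract}

\section{Introduction}

In model-based clustering, a finite Gaussian mixture is fitted to the data and each
component is read as a cluster. When the true density is not such a mixture, one
wants the fitted mixture to remain a good estimator of it. \citet{MRM} established
this for a penalized maximum likelihood estimator: it attains the minimax rate, up to
a logarithmic factor, without knowing the smoothness of the density. Most of their
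proof is devoted to a long approximation argument. The purpose of this paper is to
replace it by a short one.

We begin with the estimator. Let $X_1,\dots,X_n$ be independent real random variables
with unknown density $s$. Put $\psi(x)=\pi^{-1/2}e^{-x^2}$ and
$\psi_\sigma(x)=\sigma^{-1}\psi(x/\sigma)$. For $m\in\Mc_n=\{2,\dots,n\}$, the model
$$
\Sc_m=\Big\{\sum_{u=1}^m p_u\psi_{\sigma_u}(\cdot-\mu_u);\ |\mu_u|\le\bar\mu,\
\li\le\sigma_u^2\le\ls,\ p_u\ge0,\ \sum_{u=1}^m p_u=1\Big\}
$$
has dimension $D(m)=3m-1$, and the bounds $\bar\mu,\li,\ls$ may vary with $m$. Let
$\hat s_m$ minimize $\gamma_n(t)=-n^{-1}\sum_i\ln t(X_i)$ over $\Sc_m$, which is
possible by compactness, and let $\hat m$ minimize $\gamma_n(\hat s_m)+\pen(m)$ over
$\Mc_n$. We write
$$
d_H^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2,\qquad \KL(s,t)=\int s\ln\frac st,\qquad
\KL(s,\Sc_m)=\inf_{t\in\Sc_m}\KL(s,t),
$$
and $\ln_+=\max(\ln,0)$. The penalty involves the quantity
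$$
\Ac_m=\sqrt{\ln(6\pi e^2)}+\sqrt\pi
+\sqrt{\ln_+\Big(\bar\mu\sqrt{8/(c_1\li)}\Big)}+\sqrt{\ln(144\ls/\li)} .
$$
Here $c_1>0$ is a numerical constant whose value plays no role, and the positive part
only ensures that $\Ac_m$ is always defined. The following oracle inequality is due to
\citet{MM09}.

\begin{thm}\label{ThOracle}
There are absolute constants $\kappa$ and $\mathcal C$ with the following property. If
\begin{equation}\label{pen}
\pen(m)\ge\kappa\frac{D(m)}{n}\Big\{1+2\Ac_m^2+\ln_+\frac{n}{D(m)\Ac_m^2}\Big\}
\qquad(m\in\Mc_n),
\end{equation}
then
$$
\E\big[d_H^2(s,\hat s_{\hat m})\big]\le
\mathcal C\Big[\inf_{m\in\Mc_n}\{\KL(s,\Sc_m)+\pen(m)\}+\frac1n\Big].
$$
\end{thm}

The minimax risk of a class $\Hc$ of densities is
$\mathcal R_n(\Hc)=\inf_{\tilde s}\sup_{s\in\Hc}\E[d_H^2(s,\tilde s)]$, where
$\tilde s$ ranges over all estimators. An estimator is minimax adaptive on a family of
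classes if it attains the order of this risk on each of them. In view of
Theorem~\ref{ThOracle}, the main task is to bound $\KL(s,\Sc_m)$. The difficulty is
that approximation of order higher than two calls for signed kernels, while the
weights of a mixture must be nonnegative.

This difficulty was first overcome in Bayesian nonparametrics. \citet{KRV} correct the
density by iterated convolutions, modify the result to make it positive, and obtain a
continuous mixture. They then truncate it and discretize it by the moment matching
method of \citet{GV01,GV07}. \citet{MRM} follow this route and make every constant
uniform. The simplest version known to us is that of \citet{STG}, who build on
\citet{JZ} and expand the density itself instead of its logarithm. They keep the same
successive stages and add a passage from the Hellinger distance to the
Kullback-Leibler divergence, which costs a logarithmic factor. For approximation in
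this divergence under weaker assumptions, see \citet{Norets} and \citet{Nguyen}.

When signs are unconstrained, a more direct tool is available. Gaussians centered on a
fine grid reproduce polynomials up to an exponentially small error, by Poisson's
summation formula. This is the quasi-interpolation of \citet{MS}. \citet{NR} use a
grid with the same order of mesh as ours to approximate regression functions by signed
mixtures.

We borrow the grid from these two works, the expansion of the density from
\citet{STG}, the splitting according to the size of the logarithmic derivatives from
\citet{KRV}, and a small floor on the weights from \citet{GV07}. The step that appears
to be new is to \emph{cap each weight by twice the local minimum of the density}.
Where the density is regular, the cap is inactive. Elsewhere, it prevents the mixture
from carrying much more mass than the density does. These two facts bound the
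Kullback-Leibler divergence directly. No continuous mixture, moment matching or
Hellinger comparison is needed, and neither is any study of how convolution acts on
the exceptional sets.

Section~\ref{SecMain} states the approximation result, the lower bound and the
adaptation theorem, numbered as in \citet{MRM}. Sections~\ref{SecApprox},
\ref{SecLower} and~\ref{SecAdapt} prove them in this order. Theorem~\ref{ThOracle} is
quoted without proof by \citet{MRM}. We prove it in Appendix~\ref{App}, so that the
paper relies on no earlier result about mixtures.

\section{Main results}\label{SecMain}

\subsection{The density classes $\Hc(\beta,\Pc)$}

For $\beta>0$, let $r$ be the integer such that $r<\beta\le r+1$. Let
$\Pc=\{\gamma,l^+,L,\varepsilon,C,\alpha,\xi,M\}$ consist of a polynomial $L$ and of
positive constants. The class $\Hc(\beta,\Pc)$ of \citet{MRM} is the set of positive
densities $f$ for which the derivatives $l_j=(\ln f)^{(j)}$, $0\le j\le r$, exist and
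the following conditions hold.
\begin{enumerate}
\item \textbf{Smoothness.} $|l_j(0)|\le l^+$ for $0\le j\le r$, and
\begin{equation}\label{smooth}
|l_r(x)-l_r(y)|\le r!\,L(x)\,|x-y|^{\beta-r}\qquad\text{whenever }|x-y|\le\gamma.
\end{equation}
\item \textbf{Moments.}
\begin{equation}\label{moments}
\int|l_j|^{(2\beta+\varepsilon)/j}f\le C\quad(1\le j\le r),\qquad
\int|L|^{(2\beta+\varepsilon)/\beta}f\le C.
\end{equation}
\item \textbf{Tail.} $f\le M\psi$. In particular $M\ge1$ and $f\le M$.
\item \textbf{Monotonicity.} $f\ge\xi$ on $[-\alpha,\alpha]$, and $f$ is
nondecreasing to the left of this interval and nonincreasing to its right.
\end{enumerate}
Throughout the paper, a range $0<\bi<\bs$ is fixed.

\subsection{Approximation result}

\begin{thm}\label{ThApprox}
There are constants $c>0$ and $\bar\sigma\in(0,1)$, depending only on $\bi$, $\bs$ and
$\Pc$, with the following property. For all $\beta\in[\bi,\bs]$,
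$f\in\Hc(\beta,\Pc)$ and $\sigma<\bar\sigma$, there is a mixture $\wp_\sigma$ of fewer
than $17(\beta+1)\sigma^{-1}|\ln\sigma|$ densities $\psi_\sigma(\cdot-y)$, all with
$|y|\le4\sqrt{(\beta+1)|\ln\sigma|}$, such that
$$
\KL(f,\wp_\sigma)\le c\,\sigma^{2\beta}.
$$
\end{thm}

\begin{Rem}
The corresponding theorem of \citet{MRM} uses a number of components of order
$\sigma^{-1}|\ln\sigma|^{3/2}$. It gives $c$ and $\bar\sigma$ as continuous functions
of $\beta$. That form follows from ours, because a locally bounded function on
$(0,\infty)$ has a continuous majorant.
\end{Rem}

\begin{Rem}
The proof uses only (\ref{smooth}), (\ref{moments}) and the tail condition, and $L$
may be any measurable function. Monotonicity and the bounds at the origin are not
needed.
\end{Rem}

\subsection{Lower bound}

A lower bound can only hold if the class is rich enough. We use the same test
densities as \citet{MRM}. Take a parameter set $\tilde\Pc$, with entries $\alpha$ and
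$\xi$, such that for each $\beta\in[\bi,\bs]$ the class $\Hc(\beta,\tilde\Pc)$
contains a density $\omega$ equal to $2\xi$ on $I=[-\alpha/2,\alpha/2]$.

Such a set exists. Let $\chi$ be smooth, even, nondecreasing on $[0,\infty)$, equal to
$0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Choose $\xi$ so that
$\omega(x)=2\xi e^{-x^2\chi(x)}$ is a density. Every derivative of $\ln\omega$ is
$O(1+|x|)$, so the four conditions hold with $\alpha=\gamma=\varepsilon=1$, with $L$ a
large multiple of $1+x^2$, and with $l^+$, $C$, $M$ large.

Fix a smooth function $\varphi$ supported in $(\frac14,\frac34)$ with $\int\varphi=0$
and $\int\varphi^2=1$, and put $A=\max_{0\le k\le r+1}\|\varphi^{(k)}\|_\infty\ge1$.
Cut $I$ into $D$ consecutive intervals $I_1,\dots,I_D$ of equal length. The function
$$
\varphi_j(x)=\frac{\xi D^{-\beta}}{A}\,
\varphi\Big(\frac D\alpha\Big(x+\frac\alpha2\Big)-j+1\Big)
$$
is supported inside $I_j$ and satisfies $|\varphi_j|\le\xi$. Therefore
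$$
\mathcal J(\beta,D)=\Big\{f_\theta=\omega+\sum_{j=1}^D\theta_j\varphi_j;\
\theta\in\{-1,1\}^D\Big\}
$$
is a set of positive densities.

\begin{prop}\label{PropExist}
There is a parameter set $\Pc(\bi,\bs)$ such that
$\mathcal J(\beta,D)\subset\Hc(\beta,\Pc(\bi,\bs))$ for every $D\ge1$ and every
$\beta\in[\bi,\bs]$.
\end{prop}

\begin{thm}\label{ThLower}
For any such parameter set, any $\beta\in[\bi,\bs]$ and any $n\ge1$,
$$
\mathcal R_n\big(\Hc(\beta,\Pc(\bi,\bs))\big)\ge
\frac{\xi\alpha}{2^{2\beta+6}A^2}\;n^{-\frac{2\beta}{2\beta+1}}.
$$
\end{thm}

\subsection{Adaptive density estimation}

Fix $a>0$ and $\tilde G\ge4\sqrt{\bs+1}$. The bounds of the model $\Sc_m$ are
\begin{equation}\label{sieve}
\sqrt{\li(m)}=\sigma_m:=a\,m^{-1}(\ln m)^{3/2},\qquad
\bar\mu(m)=\tilde G\,|\ln\sigma_m|^{1/2},
\end{equation}
together with a constant $\ls$ that exceeds every $\li(m)$. The models of \citet{MRM}
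are a special case: their $a$ is a particular large constant, and their explicit
$\tilde G$ is at least $2\sqrt{6\bs+4}\ge4\sqrt{\bs+1}$. As in their proof, $\pen(m)$
is the right-hand side of (\ref{pen}), with any $\kappa$ for which
Theorem~\ref{ThOracle} holds.

\begin{thm}\label{ThAdapt}
Let $\Pc$ be any parameter set. There is a constant $c_{\bi,\bs}$ such that, for all
$n\ge3$, $\beta\in[\bi,\bs]$ and $s\in\Hc(\beta,\Pc)$,
$$
\E\big[d_H^2(s,\hat s_{\hat m})\big]\le
c_{\bi,\bs}\,(\ln n)^{\frac{5\beta}{2\beta+1}}\,n^{-\frac{2\beta}{2\beta+1}}.
$$
This constant depends only on $\bi$, $\bs$, $\Pc$ and the constants that define the
estimator.
\end{thm}

For $\Pc=\Pc(\bi,\bs)$, Theorems~\ref{ThLower} and~\ref{ThAdapt} say that
$\hat s_{\hat m}$ is minimax adaptive up to a power of $\ln n$. This is the main result
of \citet{MRM}.

\section{Proof of the approximation result}\label{SecApprox}

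In this section, the constants implied by $\lesssim$ and $O(\cdot)$ depend only on
$\bi$, $\bs$ and $\Pc$. We assume that $\sigma$ is small, meaning below a threshold that
depends on the same quantities only. Since $r$ takes finitely many values, constants
that depend on $r$ are allowed. Fix $f\in\Hc(\beta,\Pc)$ and put
$$
N=2\sqrt{(\beta+1)|\ln\sigma|},\qquad \eta=e^{-N^2/2}=\sigma^{2\beta+2}.
$$
For small $\sigma$, we have $N\ge\max(r,2)$ and $N\eta\le\sigma^{2\beta}$.

\subsection{Polynomials and Gaussian sums}

The density $f$ is close to a polynomial within distance $1/\rho(x)$ of $x$, where
$$
\rho(x)=\max\big\{\gamma^{-1},\ |L(x)|^{1/\beta},\ |l_j(x)|^{1/j}\ (1\le j\le r)\big\}.
$$
Condition (\ref{moments}) gives
\begin{equation}\label{rho}
\int\rho^{2\beta+\varepsilon}f\lesssim1,\qquad\text{and hence}\qquad
\int\rho^{2\beta}f\lesssim1.
\end{equation}

\begin{lem}\label{LemTaylor}
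For every $x$, there is a polynomial $P_x$ of degree at most $r$, with $P_x(0)=1$ and
coefficients $O(1)$, such that
$$
f\big(x+v/\rho(x)\big)=f(x)\big\{P_x(v)+O(|v|^\beta)\big\}\qquad(|v|\le1).
$$
\end{lem}

\begin{proof}
The polynomial $q(v)=\sum_{j=1}^r l_j(x)\rho(x)^{-j}v^j/j!$ has coefficients in
$[-1,1]$. Since $|v|/\rho(x)\le\gamma$, Taylor's formula and (\ref{smooth}) give
$$
\big|\ln f(x+v/\rho(x))-\ln f(x)-q(v)\big|\le L(x)\rho(x)^{-\beta}|v|^\beta\le|v|^\beta.
$$
So $f(x+v/\rho(x))/f(x)=e^{q(v)}+O(|v|^\beta)$. The derivatives of $e^q$ up to order
$r+1$ are $O(1)$ on $[-1,1]$, and $r+1\ge\beta$. We may thus take for $P_x$ the Taylor
polynomial of order $r$ of $e^q$ at $0$.
\end{proof}

The means of the mixture will lie on the grid $\frac\sigma N\Z$. For $x\in\R$ and a
function $F$, consider the Riemann sum
$$
\Sigma_x[F]=\frac1N\sum_{u:\ x+\sigma u\in\frac\sigma N\Z}F(u)\psi(u),
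$$
in which $u$ runs over a translate of $\frac1N\Z$.

\begin{lem}\label{LemSums}
For every $x\in\R$ and every integer $0\le k\le r+1$,
$$
\Sigma_x[u^k]=\int u^k\psi(u)\,du+O(\eta),\qquad
\Sigma_x[(1+|u|)^k]\lesssim1,\qquad
\Sigma_x[(1+|u|)^k\one_{|u|>N}]\lesssim\eta.
$$
\end{lem}

\begin{proof}
The Fourier transform $\Psi(t)=\int u^k\psi(u)e^{-itu}du$ is a polynomial times
$e^{-t^2/4}$, so $|\Psi(t)|\lesssim e^{-t^2/8}$. By Poisson's summation formula,
$$
|\Sigma_x[u^k]-\Psi(0)|\le\sum_{j\ne0}|\Psi(2\pi jN)|
\lesssim\sum_{j\ge1}\eta^{j}\lesssim\eta .
$$
For the other two bounds, note that $(1+|u|)^k\psi(u)\lesssim e^{-u^2/2}e^{-|u|}$, and
that $N^{-1}\sum_u e^{-|u|}\le N^{-1}+2$ on any translate of $\frac1N\Z$.
\end{proof}

Finally, there are real numbers $b_0,\dots,b_r$, depending only on $r$, such that
\begin{equation}\label{repro}
\int\sum_{i=0}^r b_iP(u+i)\,\psi(u)\,du=P(0)
\qquad\text{for every polynomial $P$ of degree at most $r$.}
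\end{equation}
Indeed, $P*\psi$ is a polynomial with the same leading term as $P$, so it vanishes at
$0,\dots,r$ only if $P=0$. The linear forms $P\mapsto(P*\psi)(i)$ therefore span the
dual space, and $P\mapsto P(0)$ is a combination of them. The choice $P=1$ shows that
$\sum_ib_i=1$.

\subsection{Approximation by a finite mixture}

Let $\Lambda=\frac\sigma N\Z\cap[-2N,2N]$, so that $|\Lambda|\le4N^2/\sigma+1$. For
$y\in\Lambda$, define
\begin{equation}\label{weights}
w(y)=\sum_{i=0}^r b_if(y+i\sigma),\qquad
f_*(y)=\min_{|z-y|\le N\sigma}f(z),\qquad
p(y)=\eta+\min\{w(y)_+,\,2f_*(y)\},
\end{equation}
where $w_+=\max(w,0)$, and set $p=0$ outside $\Lambda$. The mixture is
$$
\wp_\sigma=\frac{g}{\int g},\qquad\text{where}\qquad
g(x)=\frac\sigma N\sum_{y\in\Lambda}p(y)\psi_\sigma(x-y)=\Sigma_x[p(x+\sigma u)].
$$
Its number of components and its means are as stated in Theorem~\ref{ThApprox}.

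The next lemma uses no smoothness. Its first part comes from the floor $\eta$ and its
second part from the cap $2f_*$.

\begin{lem}\label{LemCrude}
\begin{enumerate}
\item $g(x)\ge\eta N^{-1}\psi(x/\sigma)$ for all $x$, and $g(x)\ge\eta/2$ for
$|x|\le N$.
\item $\int_Bg\lesssim\int_Bf+N\eta$ for every Borel set $B$.
\end{enumerate}
\end{lem}

\begin{proof}
The term $y=0$ gives the first bound. If $|x|\le N$, all the grid points $x+\sigma u$
with $|u|\le N$ belong to $\Lambda$. Then
$g(x)\ge\eta\,\Sigma_x[\one_{|u|\le N}]=\eta(1+O(\eta))\ge\eta/2$ by
Lemma~\ref{LemSums}.

For the second part, the cap implies that for all $x\in\R$ and $y\in\Lambda$,
$$
p(y)\le2f(x)+\eta+2M\one_{|x-y|>N\sigma}.
$$
The first term contributes at most $2f(x)\Sigma_x[1]\lesssim f(x)$ to $g(x)$. The
contribution of the other two, integrated over $x\in\R$, equals
$\frac\sigma N|\Lambda|\big(\eta+2M\int_{|u|>N}\psi\big)\lesssim N\eta$.
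\end{proof}

On most of the line, the cap is inactive and $g$ is close to $f$.

\begin{lem}\label{LemFine}
If $|x|\le N$ and $\sigma\rho(x)\le N^{-2}$, then
$|g(x)-f(x)|\lesssim f(x)(\sigma\rho(x))^\beta+\eta$.
\end{lem}

\begin{proof}
Put $h=\sigma\rho(x)$. If $|u|\le2N$, then $|hu|\le2/N\le1$, and Lemma~\ref{LemTaylor}
gives
\begin{equation}\label{local}
f(x+\sigma u)=f(x)\big\{P_x(hu)+O(h^\beta|u|^\beta)\big\}
=f(x)\big\{1+O(N^{-\min(\beta,1)})\big\}.
\end{equation}
Let $y=x+\sigma u$ be a grid point with $|u|\le N$, so that $y\in\Lambda$. All the
values of $f$ that enter $w(y)$ and $f_*(y)$ are covered by (\ref{local}). Since
$\sum_ib_i=1$, both $w(y)$ and $f_*(y)$ equal $f(x)\{1+O(N^{-\min(\beta,1)})\}$. For
small $\sigma$ it follows that $0\le w(y)\le2f_*(y)$, so that $p(y)=\eta+w(y)$.

Let $Q(u)=\sum_ib_iP_x(h(u+i))$, a polynomial with coefficients $O(1)$. At every grid
point $x+\sigma u$,
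$$
|p(x+\sigma u)-f(x)Q(u)|\lesssim
\big\{\eta+f(x)h^\beta+\one_{|u|>N}\big\}(1+|u|)^{r+1}.
$$
For $|u|\le N$, this follows from $p=\eta+w$ and (\ref{local}). For $|u|>N$, it holds
because $p$ and $f$ are $O(1)$. Applying $\Sigma_x$ and Lemma~\ref{LemSums}, we get
$$
g(x)=f(x)\Sigma_x[Q]+O\big(f(x)h^\beta+\eta\big).
$$
Lastly, $\Sigma_x[Q]=\int Q\psi+O(\eta)$ by Lemma~\ref{LemSums}, and
$\int Q\psi=P_x(0)=1$ by (\ref{repro}).
\end{proof}

\subsection{Proof of Theorem~\ref{ThApprox}}

\begin{proof}
Since $\ln\int g\le\int g-1$,
$$
\KL(f,\wp_\sigma)=\int f\ln\frac fg+\ln\int g\le\int\Phi,
\qquad\text{where}\qquad\Phi=f\ln\frac fg-f+g\ge0.
$$
We split the line into the three sets
$$
E_1=\{|x|\le N,\ \sigma\rho(x)\le N^{-2}\},\quad
E_2=\{|x|\le N,\ \sigma\rho(x)>N^{-2}\},\quad
E_3=\{|x|>N\}.
$$

\noindent$\bullet$ \textbf{Control on $E_1$.}
Here $(\sigma\rho)^\beta\le N^{-2\beta}$ is small, so Lemma~\ref{LemFine} gives
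$f\le g+f/2+O(\eta)$. As $\eta\le2g$ by Lemma~\ref{LemCrude}, we have $f\lesssim g$.
The inequality $\ln t\le t-1$ and Lemma~\ref{LemFine} now yield
$$
\Phi\le\frac{(f-g)^2}{g}\lesssim\frac{f^2(\sigma\rho)^{2\beta}+\eta^2}{g}
\lesssim f(\sigma\rho)^{2\beta}+\eta.
$$
By (\ref{rho}), $\int_{E_1}\Phi\lesssim\sigma^{2\beta}+N\eta\lesssim\sigma^{2\beta}$.

\medskip\noindent$\bullet$ \textbf{Control on $E_2$.}
Markov's inequality and (\ref{rho}) give
$\int_{E_2}f\lesssim(N^2\sigma)^{2\beta+\varepsilon}$. The first part of
Lemma~\ref{LemCrude} gives $\ln(f/g)\le\ln(2M/\eta)\lesssim N^2$. By its second part,
$$
\int_{E_2}\Phi\lesssim N^2\int_{E_2}f+\int_{E_2}g
\lesssim N^2(N^2\sigma)^{2\beta+\varepsilon}+N\eta\lesssim\sigma^{2\beta},
$$
because $\sigma^\varepsilon$ absorbs the powers of $N$.

\medskip\noindent$\bullet$ \textbf{Control on $E_3$.}
The first part of Lemma~\ref{LemCrude} and $f\le M\psi$ give
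$\ln(f/g)\le\ln(MN/\eta)+x^2/\sigma^2\lesssim x^2/\sigma^2$. By its second part,
$$
\int_{E_3}\Phi\lesssim\sigma^{-2}\int_{|x|>N}x^2\psi(x)\,dx+N\eta
\lesssim\sigma^{-2}\eta+N\eta\lesssim\sigma^{2\beta}.
$$
Adding the three bounds proves the theorem.
\end{proof}

\section{Proof of the lower bound}\label{SecLower}

\subsection{Proof of Proposition~\ref{PropExist}}

\begin{proof}
Write $\ln f_\theta=\ln\omega+v$. The function $v$ is smooth and vanishes outside $I$.
On $I_j$, it is $\ln(1+z\varphi/A)$ composed with an affine map of slope $D/\alpha$,
where $|z|=D^{-\beta}/2$. Since $1+z\varphi/A\ge1/2$, this logarithm and its first
$r+1$ derivatives are $O(|z|)$. Hence
$$
\|v^{(k)}\|_\infty\le c\,D^{k-\beta}\qquad(0\le k\le r+1),
$$
with $c$ independent of $D$, $\theta$ and $\beta\in[\bi,\bs]$. In particular
$\|v^{(k)}\|_\infty\le c$ for $k\le r$, and
$$
|v^{(r)}(x)-v^{(r)}(y)|\le2c\,D^{r-\beta}\min(1,D|x-y|)\le2c\,|x-y|^{\beta-r}.
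$$
So $f_\theta$ satisfies the smoothness condition once $c$ and $2c$ are added to the
entries $l^+$ and $L$ of $\tilde\Pc$. The same bounds and $f_\theta\le\frac32\omega$
give the moment and tail conditions after $C$ and $M$ are enlarged. The monotonicity
condition holds because $f_\theta=\omega$ outside $I$ and $f_\theta\ge\xi$ on $I$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThLower}}

\begin{proof}
We use the hypercube argument of \citet{Assouad}. Let $D$ be the smallest even integer
with $D\ge n^{1/(2\beta+1)}$, so that $D\le2n^{1/(2\beta+1)}$. Let $\theta$ and
$\theta'$ differ only in coordinate $j$. The number
$\Delta=d_H^2(f_\theta,f_{\theta'})$ is the same for all such pairs. We have
$$
\frac{\varphi_j^2}{2\xi}\le\big(\sqrt{2\xi+\varphi_j}-\sqrt{2\xi-\varphi_j}\big)^2
\le\frac{\varphi_j^2}{\xi},\qquad
\int\varphi_j^2=\frac{\xi^2\alpha}{A^2D^{2\beta+1}},
$$
and $2\xi\alpha\le1\le A$. Thus
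$$
\frac{\xi\alpha}{4A^2D^{2\beta+1}}\le\Delta\le\frac1{4n}.
$$
By the Cauchy-Schwarz inequality, the joint densities $F=f_\theta^{\otimes n}$ and
$F'=f_{\theta'}^{\otimes n}$ satisfy
$$
\int\min(F,F')\ge\frac12\Big(\int\sqrt{FF'}\Big)^2=\frac12(1-\Delta)^{2n}\ge\frac14.
$$
Given an estimator $\tilde s$, put
$e_j(\theta)=\frac12\int_{I_j}(\sqrt{\tilde s}-\sqrt{f_\theta})^2$. For every sample,
$e_j(\theta)+e_j(\theta')\ge\Delta/2$, and so
$\E_\theta[e_j(\theta)]+\E_{\theta'}[e_j(\theta')]\ge\Delta/8$. Averaging over $\theta$
and summing over $j$, we obtain
$$
\max_\theta\E_\theta\big[d_H^2(f_\theta,\tilde s)\big]\ge\frac{D\Delta}{16}
\ge\frac{\xi\alpha}{64A^2}D^{-2\beta}.
$$
The bound $D\le2n^{1/(2\beta+1)}$ concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{ThAdapt}}\label{SecAdapt}

\begin{proof}
Implied constants may now also depend on the constants that define the estimator. By
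(\ref{sieve}), $1\le\Ac_m^2\lesssim\ln m$, so $\pen(m)\lesssim m(\ln n)/n$ for
$m\in\Mc_n$. Moreover $\sigma_m\to0$ and
$\sigma_m^{-1}|\ln\sigma_m|\lesssim m/\sqrt{\ln m}$. Hence there is $m_0$, independent
of $\beta$ and $s$, such that for $m\ge m_0$ Theorem~\ref{ThApprox} applies with
$\sigma=\sigma_m$ and gives at most $m$ components. Their means lie in
$[-\bar\mu(m),\bar\mu(m)]$ by the choice of $\tilde G$. As zero weights are allowed,
the mixture belongs to $\Sc_m$. Theorem~\ref{ThOracle} then yields
\begin{equation}\label{tradeoff}
\E\big[d_H^2(s,\hat s_{\hat m})\big]\lesssim
\frac{(\ln n)^{3\beta}}{m^{2\beta}}+\frac{m\ln n}{n}\qquad(m_0\le m\le n).
\end{equation}
Choose
$$
m=\Big\lceil n^{\frac1{2\beta+1}}(\ln n)^{\frac{3\beta-1}{2\beta+1}}\Big\rceil.
$$
The number being rounded lies between $n^{1/(2\bs+1)}/\ln n$ and
$n^{1/(2\bi+1)}(\ln n)^{3/2}$. So $m_0\le m\le n$ for all $n\ge n_0$, with $n_0$
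independent of $\beta$. For this $m$, both terms of (\ref{tradeoff}) are
$O\big((\ln n)^{5\beta/(2\beta+1)}n^{-2\beta/(2\beta+1)}\big)$. For $3\le n<n_0$, the
theorem holds with the constant $n_0$, because $d_H^2\le1$.
\end{proof}

\begin{Rem}
The smaller number of components in Theorem~\ref{ThApprox} also allows
$\sigma_m=a\,m^{-1}\ln m$ in (\ref{sieve}), provided that $a\ge17(\bs+1)$. The exponent
$3\beta$ in (\ref{tradeoff}) then becomes $2\beta$. Taking
$m=\lceil n^{1/(2\beta+1)}(\ln n)^{(2\beta-1)/(2\beta+1)}\rceil$ shows that the modified
estimator has the rate $(\ln n)^{4\beta/(2\beta+1)}n^{-2\beta/(2\beta+1)}$.
\end{Rem}

\section{Conclusion}

The adaptation theorem of \citet{MRM} follows from the explicit weights
(\ref{weights}). Taylor's and Poisson's formulas give the accuracy where the density is
regular, and the floor and the cap control the rest of the line. Uniformity needs no
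separate argument, since the density enters the estimates only through (\ref{rho}) and
the tail bound. We have not addressed whether the logarithmic factor can be removed
altogether.

\appendix
\section{Appendix for the oracle inequality}\label{App}

This appendix proves Theorem~\ref{ThOracle} by two known devices. The first is to
dominate each mixture by one with rounded parameters, as in \citet{GW}. The second is
the risk bound for penalized likelihood over a countable family of \citet{BC} and
\citet{Li}.

\begin{lem}\label{LemNet}
For $\delta\in(0,1]$, there is a set $T_m$ of at most
$\{6e\delta^{-3}(1+2\bar\mu/\sqrt{\li})\,\ls/\li\}^m$ positive densities such that every
$t\in\Sc_m$ satisfies $t\le e^{3\delta}\tilde t$ for some $\tilde t\in T_m$.
\end{lem}

\begin{proof}
Consider a component $\psi_\sigma(\cdot-\mu)$ of $t$. Round $\mu$ towards zero to a
multiple $\nu$ of $\delta\sqrt{\li}$. Choose the integer $j$ such that
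$\tau^2=\li(1+\delta)^j$ lies in $[(1+\delta)\sigma^2,(1+\delta)^2\sigma^2)$. There are
at most $(1+2\bar\mu/\sqrt{\li})/\delta$ values of $\nu$, and at most
$2+2\delta^{-1}\ln(\ls/\li)\le2\ls/(\delta\li)$ values of $\tau$. Since
$$
(x-\nu)^2\le(1+\delta)(x-\mu)^2+(1+\delta^{-1})(\mu-\nu)^2
\le\tau^2\Big\{\frac{(x-\mu)^2}{\sigma^2}+\delta\Big\}
$$
and $\tau\le e^\delta\sigma$, we have
$\psi_\sigma(x-\mu)\le e^{2\delta}\psi_\tau(x-\nu)$.

Next, round each weight $p_u$ up to $k_u\delta/m$ with $k_u$ an integer. The new weights
have a sum in $[1,1+\delta]$. Thus $\sum_uk_u\le K=\lfloor2m/\delta\rfloor$, which leaves
at most $\binom{K+m}{m}\le(3e/\delta)^m$ choices. Normalizing the rounded mixture gives
$\tilde t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThOracle}]
Apply Lemma~\ref{LemNet} with $\delta_m=\min(1,D(m)/n)$, and put $z_m=m+\ln|T_m|$. Then
$z_m$ is at most an absolute constant times $m\{\Ac_m^2+\ln(1/\delta_m)\}$, and
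$\ln(1/\delta_m)\le\Ac_m^2+\ln_+\{n/(D(m)\Ac_m^2)\}$. So, for a large enough absolute
constant $\kappa$, condition (\ref{pen}) implies $\pen(m)\ge6\delta_m+2z_m/n$.

Let $R(t)=\gamma_n(t)-\gamma_n(s)$. For a fixed positive density $t$, we have
$\E[R(t)]=\KL(s,t)$ and $\E[e^{-nR(t)/2}]=(1-d_H^2(s,t))^n\le e^{-nd_H^2(s,t)}$. Hence
$$
Z=\sum_{m\in\Mc_n}\sum_{t\in T_m}\exp\Big\{nd_H^2(s,t)-\frac n2R(t)-z_m\Big\}
$$
satisfies $\E[Z]\le\sum_me^{-m}\le1$.

Take any $m$ and any $t\in\Sc_m$, with $\tilde t$ as in Lemma~\ref{LemNet}. Then
$R(\tilde t)\le R(t)+3\delta_m$ and
$d_H^2(t,\tilde t)\le1-e^{-3\delta_m/2}\le3\delta_m/2$. Each term of the sum above is
at most $Z$, so
\begin{align*}
d_H^2(s,t)\le2d_H^2(s,\tilde t)+3\delta_m
&\le R(\tilde t)+\frac2n(z_m+\ln Z)+3\delta_m\\
&\le R(t)+\pen(m)+\frac2n(Z-1).
\end{align*}
Apply this to $(\hat m,\hat s_{\hat m})$, which minimizes $R(t)+\pen(m)$. For every
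fixed $m$ and $t\in\Sc_m$, we get
$$
d_H^2(s,\hat s_{\hat m})\le R(t)+\pen(m)+\frac2n(Z-1).
$$
Taking expectations proves the theorem with $\mathcal C=1$.
\end{proof}

\end{document}
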